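# EXACT REPRESENTATION OF SMOOTH CONVEX FUNCTIONS BY ORDINARY AND SYMMETRIZED PROGRAMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study which convex functions are optimal value functions of finite programs of a prescribed type, with auxiliary variables allowed and the minimum attained. Ordinary programs with everywhere analytic constraints obey a nonlocal restriction: an analytic arc which starts along a differentiable piece of the graph stays above the tangent hyperplane at its starting point. For functions with positive definite Hessian which are nonsingular algebraic in the exponentiated variables, this restriction characterizes representability on compact sets by posynomial geometric programs. A companion result characterizes the nonsingular algebraic functions with positive definite Hessian that are representable on compact sets by convex quadratic constraints. In the symmetrized model of Peterson and McLinden these restrictions disappear. On compact sets, and again for positive definite Hessians, every analytic algebraic function is represented by convex quadratic constraints and one quadratic-over-linear objective term, and every function defined nonsingularly from exponentials and logarithms is represented by exponential constraints and entropy objective terms.

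**1. Introduction.** A convex problem which lacks a useful structure can often be given one by adding variables. Two classical target structures are the posynomial geometric programs of Duffin, Peterson and Zener [6] and the quadratically constrained programs of Peterson and Ecker [15]. Both are ordinary convex programs with everywhere finite constraint functions. Their duals are of a different kind, since the dual objectives contain homogenized terms $\xi f(p/\xi)$. Peterson [14] restored the symmetry by admitting such terms in the primal objective too, and McLinden [12] placed the resulting model within perturbational duality theory. This work suggests two questions. Which problems can be brought exactly into one of the ordinary forms? And how much is gained from the terms added for the sake of symmetry?

Approximation is well understood: any finite convex function of the logarithmic variables can be approximated on compact sets by geometric programs [4]. Exact results are known for conic programs. Helton and Nie [8] obtained semidefinite representations under curvature hypotheses. Scheiderer obtained second-order cone representations for closed convex semialgebraic plane sets [18] and for compact convex semialgebraic sets with Nash-smooth, positively curved boundary [19]. These smoothness and curvature hypotheses are local. Conic programs, including the relative entropy programs of [5], may however use homogenized terms freely in their constraints, which the classical classes may not. We know of no earlier characterization of the smooth functions representable in the classical classes.

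The answer turns out not to be local. For example, $F(X)=X^2-X+1$ is convex in logarithmic coordinates for $2-\sqrt3<X<2+\sqrt3$. We show that it is exactly the value of a geometric program on each closed subinterval of $(\frac12,2)$, but on no interval inside $(2,2+\sqrt3)$. Likewise, no program with convex polynomial constraints has value $1/x$ on an interval, and no ordinary program with everywhere analytic convex constraints has value $x^3$ on an interval. In each case a distant part of the curve falls below the tangent lines.

Our main results, Propositions 2 and 3, say that this is the only obstruction for geometric and for quadratically constrained programs. They apply on compact sets, to functions which are nonsingular algebraic in the appropriate variables and have positive definite Hessian. The conditions recall the rigid convexity of Helton and Vinnikov [9], but here they persist when auxiliary variables are allowed. Proposition 4 shows that symmetrization removes the obstruction, and that for algebraic functions a single homogenized term suffices. We do not bound the size of the programs, and the existence results do not cover degenerate Hessians.

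The paper is arranged as follows. In §2 we fix the model. In §3 we reduce representability to an identity in two variables and prove two lemmas on sums of squares. The reduction adapts the factorization method of Yannakakis [22] and Gouveia, Parrilo and Thomas [7], and the lemmas are close in spirit to [8], [19]. The necessary conditions are derived in §4. Geometric programs are treated in §5, quadratic constraints in §6, and the symmetrized model in §7. Background on convexity and real algebraic geometry is taken from [16] and [3].

**2. Notation and statement of the problem.** To a closed proper convex function $f_j$ associate, as in [12],

$$\sigma_j(p,\xi)=\begin{cases}\xi f_j(p/\xi)&\text{if }\xi>0,\\ (f_j0^+)(p)&\text{if }\xi=0,\\ +\infty&\text{if }\xi<0.\end{cases}$$

Let $z=(x,t,p^J,\xi^J,w)$ range over a Euclidean space, with $x\in R^n$ and $t\in R$. For fixed $x$ consider

$$\min\Big\{t+\sum_J\sigma_j(p_j,\xi_j)\ \Big|\ z\in L,\ f_i(z)\le0\ \ \forall i\in I\Big\}.\tag{2.1}$$

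Here $I$ and $J$ are finite, $L$ is an affine set, and the $f_i$ are finite convex functions on the whole space. Up to bookkeeping this is problem (P) of [12] with a subspace as coupling cone. (To couple $\xi_j$ there, give $f_j$ an extra argument fixed at 1.)

The program *represents* $g$ on a set $Q$ if for each $x\in Q$ the minimum is attained and equals $g(x)$. It is *ordinary* if $J=\varnothing$. An ordinary program is *analytic*, *polynomial* or *quadratic* if the $f_i$ are real analytic, polynomial, or polynomial of degree at most two. It is *geometric* if each $f_i$ is the logarithm of a sum of exponentials of affine functions. This is a posynomial program written in logarithmic variables, and it is analytic.

Throughout, $U\subset R^n$ is nonempty, open and convex. For differentiable functions put

$$T_y(x,t)=t-g(y)-\langle\nabla g(y),x-y\rangle,\qquad B_\varphi(a,b)=\varphi(a)-\varphi(b)-\langle\nabla\varphi(b),a-b\rangle.$$

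Thus $B_g(x,y)=T_y(x,g(x))$. We write $\Delta u=u(x)-u(y)$. The letters $\varepsilon$ and $C$ denote positive constants which may change from one use to the next.

Suppose $g$ is smooth, $\nabla^2g(y_0)$ is positive definite, and $T_y(x,t)\ge0$ for all $y\in U$. Then

$$T_{y_0}(x,t)\ge\varepsilon\min\{|x-y_0|^2,\,|x-y_0|\},\tag{2.2}$$

with $\varepsilon$ independent of $(x,t)$. To see this, take for $y$ the point nearest to $x$ in a small closed ball about $y_0$.

Call $b$ a *simple point* of a set $Z\subset R^N$ if there are polynomials vanishing on $Z$, with independent gradients at $b$, whose common zeros near $b$ all lie in $Z$. This property is preserved by Zariski closure, and by birational changes of coordinates defined in both directions at $b$. It is also preserved when we adjoin as a new coordinate a rational function defined at $b$, or the square root of one which is positive at $b$.

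A *regular function* on a real algebraic set is a quotient of polynomials whose denominator has no zero on the set. We use two forms of the Positivstellensatz.

(S1) A positive regular function on a real algebraic set is a sum of squares of regular functions. This follows from the Krivine–Stengle theorem [3, §4.4].

(S2) A polynomial positive on a compact real algebraic set agrees there with a sum of squares of polynomials [20].

**3. Tangent identities and sums of squares.** All the programs we construct come from the following lemma.

LEMMA 1. *Let $g$ be differentiable near $Q$, and let $\varphi_i$, $\varphi_j$ be finite differentiable convex functions. Suppose there are maps $u_i,u_j$ and nonnegative functions $\beta_i,\alpha_j$ on $Q$ such that, for all $x,y\in Q$,*

$$B_g(x,y)=\sum_I\beta_i(y)B_{\varphi_i}(u_i(x),u_i(y))+\sum_J\alpha_j(x)B_{\varphi_j}(u_j(y),u_j(x)).\tag{3.1}$$

*Then $g$ is represented on $Q$ by a program* (2.1) *with inequalities $\varphi_i(r_i)\le s_i$ and with $f_j=\varphi_j^*$. If $\varphi_i\circ u_i$ vanishes identically, one may take $s_i=0$.*

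PROOF. For $x\in Q$ define $z(x)$ by

$$r_i=u_i(x),\quad s_i=\varphi_i(r_i),\quad \xi_j=\alpha_j(x),\quad p_j=\xi_j\nabla\varphi_j(u_j(x)),\quad t=g(x)-\sum_J\sigma_j(p_j,\xi_j).$$

Let $L$ be the affine hull of $z(Q)$. The point $z(x)$ is feasible and has objective value $g(x)$. For fixed $y\in Q$ consider the equation

$$T_y(x,t)+\sum_J\sigma_j=\sum_I\beta_i(y)\big[s_i-\varphi_i(r_i)+B_{\varphi_i}(r_i,u_i(y))\big]+\sum_J\big[\sigma_j+\xi_j\varphi_j(u_j(y))-\langle p_j,u_j(y)\rangle\big].$$

By (3.1) it holds on $z(Q)$. After cancellation it is affine in $z$, so it holds at every point of $L$ where the $\sigma_j$ are finite. At feasible points all the brackets are nonnegative, those over $J$ by Fenchel's inequality [12, Proposition 2]. Hence every feasible point with $x=y$ has objective value at least $g(y)$. ∎

No continuity is required of the $\beta_i$. For compact $Q$, a sum of the first kind in (3.1) may therefore be assembled from sums valid for all $x\in Q$ and for $y$ near a given point.

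Three choices of $\varphi$ will be used. The choice $\varphi(r)=|r|^2$ produces $|\Delta u|^2$. The choice $\varphi=\exp$ produces

$$B_\varphi(u(x),u(y))=e^{u(y)}E_u,\qquad B_\varphi(u(y),u(x))=e^{u(x)}E_{-u},\qquad E_u:=e^{\Delta u}-1-\Delta u.\tag{3.2}$$

For the third, call $m=(m_k)$ a *partition* if the $m_k$ are finitely many positive functions with sum 1. Then $\varphi(r)=\log\sum e^{r_k}$ vanishes at $u=\log m$ and produces

$$D_m(x,y):=-\sum_km_k(y)\,\Delta\log m_k=\sum_km_k(y)E_{\log m_k}.\tag{3.3}$$

If the terms of $m$ are divided into two groups with sums $a$ and $1-a$, and $m',m''$ are the normalized groups, then

$$D_m=D_{(a,1-a)}+a(y)D_{m'}+(1-a(y))D_{m''}.\tag{3.4}$$

We also need an elementary fact about quadratic forms.

(F) A positive definite form depending continuously on a parameter is locally a combination of finitely many fixed squares of linear forms, with continuous positive coefficients.

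Indeed, choose squares spanning all quadratic forms, subtract a small multiple of their sum from the form at the base parameter, and write the remainder as a sum of further squares. A linear right inverse then accounts for small changes in the form.

LEMMA 2. *Let $b$ be a simple point of a compact set $Z\subset R^N$, and let $b\in Y\subset Z$. For $a\in Y$ near $b$, let $k_a$ be a polynomial of bounded degree, continuous in $a$, whose restriction to $Z$ vanishes with its differential at $a$. Assume $k_b(v)\ge\varepsilon|v-b|^2$ on $Z$. Then for $a\in Y$ near $b$,*

$$k_a(v)=\sum_i\rho_{i,a}(v)\,l_i(v-a)^2\qquad(v\in Z).$$

*Here the $l_i$ are fixed linear forms spanning the dual of $R^N$, and the $\rho_{i,a}$ are polynomials of bounded degree, continuous in $a$ and positive on $Z$.*

PROOF. Let $R_1,R_2,\dots$ be polynomials as in the definition of a simple point. Adding to $k_a$ a combination of them with coefficients continuous in $a$, we may assume $\nabla k_a(a)=0$. The Hessian of $k_b$ at $b$ is positive definite on the tangent space of $Z$. Adding $C\sum R_i^2$ makes it positive definite on $R^N$. Neither change affects values on $Z$.

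Taylor's formula and the construction in (F) now give $k_a=\sum\tau_{i,a}\,l_i(v-a)^2$, with polynomials $\tau_{i,a}$ continuous in $a$ and $\tau_{i,b}(b)>0$. Put

$$r_a=\sum_il_i(v-a)^2,\qquad\theta_a=(1-r_a/C)^d,\qquad\rho_{i,a}=\theta_a\tau_{i,a}+k_a\frac{1-\theta_a}{r_a},$$

where $C>\max_Zr_b$. The $\rho_{i,a}$ are polynomials and satisfy the asserted identity.

On a neighborhood of $b$ in $Z$ where all $\tau_{i,b}>0$, we have $\rho_{i,b}>0$ for every $d$. On the rest of $Z$, $\rho_{i,b}$ tends uniformly to $k_b/r_b>0$ as $d\to\infty$. So positivity holds at $a=b$ for large $d$, and it persists for nearby $a$. ∎

LEMMA 3. *In Lemma 2, assume also that $Z$ is an algebraic subset of a sphere centered at the origin. Then for $a\in Y$ near $b$,*

$$k_a(v)=\sum_j\beta_j(a)\,(h_j(v)-h_j(a))^2\qquad(v\in Z),$$

*with fixed polynomials $h_j$ and continuous positive $\beta_j$.*

PROOF. By (S2), each $\rho_{i,b}-\varepsilon$ is a sum of squares on $Z$. For every $d$, the constant $\varepsilon$ agrees on $Z$ with a positive multiple of $(1+|v|^2)^d$, which is a positive definite form in the monomials $v^\gamma$, $|\gamma|\le d$. So for large $d$, each $\rho_{i,b}$ agrees on $Z$ with a positive definite form in these monomials. The same holds, continuously, for $\rho_{i,a}$ with $a$ near $b$.

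Hence $k_a$ agrees on $Z$ with a positive definite form in the polynomials $v^\gamma l_i(v-a)$. These span the polynomials of degree at most $d+1$ vanishing at $a$. That space has the basis $v^\gamma-a^\gamma$, $1\le|\gamma|\le d+1$. So $k_a$ is a positive definite form in this basis, with continuous coefficients, and (F) applies. ∎

**4. The ordinary model: continuation of the optimal value function.** Let $g$ be differentiable on $U$. We say that $g$ satisfies the *continuation condition* if the following holds. Whenever $\gamma$ is a real analytic map of an open interval about 0 into $R^{n+1}$, with $\gamma(s)$ on the graph of $g$ for $s$ near 0 and $\gamma(0)=(y,g(y))$, one has

$$T_y(\gamma(s))\ge0\quad\text{for all }s.$$

PROPOSITION 1. *Let $g$ be differentiable on $U$ and represented there by an ordinary analytic program.*

(a) *Then $g$ satisfies the continuation condition.*

(b) *Suppose the program is polynomial and an irreducible real polynomial $P$ vanishes on the graph of $g$. Then for every $y\in U$, $T_y\ge0$ on the whole real set $V^\circ=\{P=0,\ \nabla P\ne0\}$.*

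PROOF. Restrict the program, with $x$ free, to the affine hull of its feasible set. An $f_i$ vanishing on the feasible set vanishes on this hull by analyticity and may be deleted (compare [17]). The remaining constraints have a Slater point.

For $y\in U$, the function $T_y$ is nonnegative on the feasible set and vanishes at an optimal solution $z(y)$. By the Kuhn–Tucker theorem there are $\lambda_i(y)\ge0$ with $\lambda_i(y)f_i(z(y))=0$ and

$$T_y+\sum_I\lambda_i(y)f_i=\sum_I\lambda_i(y)B_{f_i}(\cdot,z(y))=:H_y.\tag{4.1}$$

Let $A(y)=\{i\mid\lambda_i(y)>0\}$. Take a nonempty set $\Omega\subset U$ on which $A(y)$ is a fixed set $A$. Let $E$ consist of the directions along which all $f_i$, $i\in A$, are affine on every line.

For $y\in\Omega$ the function $H_y\ge0$ is constant along $E$. Conversely, suppose $H_y(z(y)+d)=0$. Each $B_{f_i}(\cdot,z(y))$, $i\in A$, then vanishes on a segment, hence on a line by analyticity. By convexity it is constant on all parallel lines, so $d\in E$. Thus $E$ is a subspace, and modulo $E$ the convex function $H_y$ has a unique zero and therefore compact level sets.

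Writing $u$ for a class modulo $E$, define

$$Z=\{(v,u)\mid v\in R^{n+1},\ T_y(v)=H_y(u)\ \ \forall y\in\Omega\}.$$

The equations lie in a finite-dimensional space of analytic functions, so $Z$ is an analytic set. It is algebraic if the program is polynomial. Its projection to $R^{n+1}$ has three properties.

(i) It is proper.

(ii) If the fiber over $v$ is nonempty, then $T_y(v)\ge0$ for all $y\in\Omega$.

(iii) For $x\in\Omega$, the fiber over $(x,g(x))$ is a single point.

For (iii), the class of $z(x)$ lies in the fiber by (4.1), because $f_i(z(x))=0$ for $i\in A$. The equation with $y=x$ excludes every other class.

To prove (a), take any open interval of parameters close to 0. There are finitely many possible sets $A$, so one of them occurs along $\gamma$ for a set of parameters dense in some subinterval. Let $\Omega$ be the corresponding set of points $y$, and put

$$Z'=\{(s,u)\mid(\gamma(s),u)\in Z\}.$$

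By (i) and (iii), all fibers of $Z'$ over the subinterval are nonempty. The parameters whose fiber has several points form a subanalytic subset of the line, hence locally a finite union of points and intervals [2]. So over a smaller open interval all fibers are single points, and there $Z'$ is an arc. Fix $s'$ in that interval.

Suppose the fiber over some $s''$ is empty. The part of $Z'$ between $s'$ and $s''$ is compact and semianalytic, and so can be triangulated [11]. The point over $s'$ is a vertex whose link is one point. At every other point the link has even Euler characteristic, since by Sullivan's theorem [21] this holds at all points of a real analytic set.

The number of simplices properly containing a given simplex has the same parity as the Euler characteristic of the link at an interior point of that simplex. So exactly one of these numbers is odd. But their sum is $\sum_\tau(2^{\dim\tau+1}-2)$, taken over all simplices $\tau$, and this is even.

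This contradiction shows that no fiber is empty. By (ii), $T_y(\gamma(s))\ge0$ for all $s$ and all $y\in\Omega$. The interval first chosen may be arbitrarily close to 0, and $\nabla g$ is continuous, so (a) follows.

For (b), choose $\Omega$ dense in a ball inside any prescribed open subset of $U$. Everything is now semialgebraic. Over a smaller ball the fibers of $Z$ above the graph are therefore single points, and they form an analytic semialgebraic section.

The complex Zariski closure $Y$ of this section is irreducible of dimension $n$, is defined over $R$, and has its real points in $Z$. Its projection to the complex hypersurface $P=0$ has a constant finite number $d$ of preimages outside a proper subvariety. Over real points outside that subvariety, the number of real preimages is congruent to $d$ modulo 2. It equals 1 on an open piece of the graph, so $d$ is odd.

Hence a dense subset of $V^\circ$ has nonempty fibers in $Z$. Property (ii) and continuity finish the proof. ∎

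**5. Specialization to geometric programming.** In the original variables $X=e^x$, the value of a geometric program with rational exponents is semialgebraic. The natural candidates for representation are thus the functions $g(x)=\log F(e^x)$ with $F$ algebraic.

PROPOSITION 2. *Let $g$ be analytic on $U$ with positive definite Hessian. Assume an irreducible real polynomial $P$ satisfies $P=0$ and $\nabla P\ne0$ at all points $(e^x,e^{g(x)})$, $x\in U$. The following are equivalent.*

(a) *On each compact subset of $U$, $g$ is represented by a geometric program.*

(b) *On each compact subset of $U$, $g$ is represented by an ordinary analytic program.*

(c) *$g$ satisfies the continuation condition.*

PROOF. Clearly (a) implies (b), and (b) implies (c) by Proposition 1 applied to small balls. Assume (c), fix $y_0\in U$, and write $T=T_{y_0}$. By Lemma 1 it suffices to find finitely many partitions $m$ with

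$$B_g(x,y)=\sum_m\beta_m(y)D_m(x,y),\qquad\beta_m\ge0,\tag{5.1}$$

for all $x\in U$ and all $y$ near $y_0$. We first obtain such an identity at $y_0$, and then show that it survives a change of $y$.

*Step 1: coordinates.* By resolution of singularities [10] there is a nonsingular real algebraic set $M$ whose first coordinates $X_1,\dots,X_{n+1}$ map it properly into $\{P=0\}$, biregularly over the points where $\nabla P\ne0$. Let $M_+$ be the part where these coordinates are positive, and $W$ the component of $M_+$ containing the graph. We regard $U$ as an open subset of $W$, and $(x,t)=\log X$ as a function on $W$.

Any two points of the connected analytic manifold $W$ are joined by an analytic arc. So (c) gives $T_y\ge0$ on $W$ for all $y\in U$. By (2.2), $T$ vanishes on $W$ only at $y_0$, and

$$|x|+|t|\le C(1+T)\quad\text{on }W.\tag{5.2}$$

Adjoin the coordinate $1/(X_1\cdots X_{n+1})$. Then $W$ and $M_+\setminus W$ are disjoint closed semialgebraic sets. By Mostowski's separation theorem [3, §2.7], there is a function $\chi=\sum A_i\sqrt{G_i}$ which is positive on the first and negative on the second, where the $A_i$ are polynomials and the $G_i$ are everywhere positive polynomials.

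List the following positive functions on $W$ as $\psi_1^2,\dots,\psi_r^2$, with $\psi_l>0$: the $X_i$, the functions $1+(v\pm1)^2$ for each other coordinate $v$, the $\sqrt{G_i}$, and $\chi$. The coordinates of $M$ are linear in the $\psi_l^2$. The equations of $M$ and the relations defining the list thus form a polynomial system in the $\psi_l^2$. Its real solutions with all $\psi_l\ne0$ are exactly the sign changes of points of $\psi(W)$. Call this solution set $\hat V$. It is algebraic once $1/\prod\psi_l$ is adjoined, and $\psi(y_0)$ is a simple point of it.

Since $W$ maps properly to the open orthant, the growth bound for semialgebraic functions [3, §2.6] and (5.2) give $|\log\psi_l|\le C(1+T)$. Also $T$ is affine in the $\log\psi_l$. By Dirichlet's approximation theorem, there are arbitrarily large integers $N$ and integers $n_l$ with

$$NT=\sum_l(n_l+\delta_l)\log\psi_l+\text{const},\qquad|\delta_l|<1/(2r+1).$$

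Put $\mu_0=\varepsilon\prod\psi_l^{-n_l}$ and $\mu_{\pm l}=\mu_0\psi_l^{\pm1}$. For large $N$ these functions are bounded on $W$, hence on $\hat V$. Moreover,

$$T=-\sum_kb_k\log\frac{\mu_k}{\mu_k(y_0)},\qquad b_k>0,\tag{5.3}$$

where $Nb_0=1/(2r+1)$ and $Nb_{\pm l}=1/(2r+1)\mp\delta_l/2$. Choose $\varepsilon$ so that $|\mu|<1$. By (S1) there are regular functions $p_i$ on $\hat V$ with $|\mu|^2+|p|^2=1$.

Call a function $c$ on $W$ with $0<c<1$ a *coin*, and write $D_c$ for $D_{(c,1-c)}$. For a list $c=(c_i)$ of coins, let $Z(c)$ be the intersection of the Zariski closure of $c(W)$ with the closed unit cube.

We start with the coins $\mu_k/2$ and $(2+p_i)/4$, and write $Z=Z(c)$ for this list. Because of the sphere equation, all the $c_i$ and $1-c_i$ are positive on $Z$, except that the $\mu_k$ may vanish. A point of $Z$ with all $\mu_k>0$ lies in $c(W)$, since $\psi_l=\mu_l/\mu_0$ then defines a positive point of $\hat V$. Finally, $c(y_0)$ is a simple point of $Z$.

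*Step 2: new coins.* Until the end of Step 4, every $D_m$ is taken at $y=y_0$. Call a partition *admissible* if its terms are constants times products of integer powers of the $c_i$ and $1-c_i$. Write $A\succeq A'$ if $A-A'$ is a nonnegative combination of $D_m$ with $m$ admissible. Such a relation persists when the list is lengthened.

We lengthen the list in two ways, both suggested by the coin simulations of Mossel and Peres [13].

First, let $a$ be a polynomial in the current coins which is positive on $Z(c)$. Adding a large multiple of the sum of squares of the equations of $Z(c)$, and then scaling, we may assume $0<a<1$ on the whole cube. Expand it in the Bernstein basis:

$$a=\sum_\kappa a_\kappa\pi_\kappa,\qquad\pi_\kappa=\prod_i\binom d{\kappa_i}c_i^{\kappa_i}(1-c_i)^{d-\kappa_i}.$$

For large $d$ we have $0<a_\kappa<1$, since $a_\kappa=a(\kappa/d)+O(1/d)$. The partition with terms $a_\kappa\pi_\kappa$ and $(1-a_\kappa)\pi_\kappa$ has $D=d\sum D_{c_i}$. After $a$ is adjoined, (3.4) gives $d\sum D_{c_i}\succeq D_a$, the sum being over the old coins.

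Second, adjoin $w=\sqrt{c_i}$, and put $q=1-w$. By (3.4), the partition

$$\tfrac12(c_i,\ w,\ qw,\ 1-c_i,\ q^2)$$

has $D=\frac12D_{c_i}+\frac12(1+q(y_0))D_w$. Its first three terms sum to $w$, so also $D\succeq D_w$. Hence $D_{c_i}\succeq w(y_0)D_w$.

In both cases $c(y_0)$ remains simple, and the new $Z(c)$ lies in the graph of the new coin over the old $Z(c)$. After finitely many such steps,

$$\sum_{\text{original}}D_{c_i}\succeq\varepsilon\sum_{\text{all}}D_{c_i}.\tag{5.4}$$

*Step 3: an identity at $y_0$.* For the original coins, $\sum D_{c_i}\le CT$ on $W$. Near $y_0$ this follows from the Hessian hypothesis, where some $\mu_k$ is small it follows from (5.3), and elsewhere it follows by compactness. Choose $\varepsilon$ so small that

$$\ell:=T-\varepsilon\sum D_{c_i}\ge T/2$$

and each $\log\mu_k$ keeps a negative coefficient. Then $\ell=-\sum e_k\log u_k$, with $e_k>0$ and $u_k(y_0)=1$. Each $u_k$ is a multiple either of some $\mu_j$ or of the reciprocal of an affine function positive on $Z$.

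For $0<\theta_k<1$ put $\tilde u_k=1-\theta_k+\theta_ku_k$. The partition $(\theta_ku_k,\,1-\theta_k)/\tilde u_k$ has $D=\log\tilde u_k-\theta_k\log u_k$. After adjoining multiples of the numerators of the $\tilde u_k$, we obtain

$$\ell\succeq\tilde\ell:=-\sum_k(e_k/\theta_k)\log\tilde u_k.$$

The function $\tilde\ell$ vanishes with its differential at $y_0$. As all $\theta_k\to1$, it tends to $\ell$ in $C^2$ near $y_0$, while $e^{-\tilde\ell}$ tends uniformly on $Z$ to $\prod u_k^{e_k}$. This limit is less than 1 except at $c(y_0)$.

So we can choose the $\theta_k$ such that all $e_k/\theta_k$ are rational, $\tilde\ell>0$ on $Z\setminus\{c(y_0)\}$, and the minimum at $y_0$ is nondegenerate. A positive integer multiple of $\tilde\ell$ then equals $\log(\zeta/\zeta')$, with polynomials $\zeta,\zeta'$ positive on $Z$.

Lemma 2, with $Y$ a single point, gives $\zeta-\zeta'=\sum_{j=1}^s\rho_jh_j^2$ on $Z$. Here $\rho_j>0$ on $Z$, and the $h_j$ are affine and vanish at $c(y_0)$. Put

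$$\zeta_j=\zeta-\sum_{i\le j}\rho_ih_i^2,\qquad m_j^\pm=\frac{\zeta_{j-1}\pm h_j\sqrt{\rho_j\zeta_{j-1}}}{2\zeta_{j-1}}.$$

On $Z$ we have $\zeta_j\ge\zeta'>0$, and hence $m_j^\pm>0$. The pair $(m_j^+,m_j^-)$ is a partition with $2D=\log(\zeta_{j-1}/\zeta_j)$.

Step 2 makes these partitions admissible: adjoin multiples of $\zeta_{j-1}$ and $\rho_j\zeta_{j-1}$, then the square root of the latter coin, and then multiples of the two numerators. Summing over $j$ gives $\tilde\ell\succeq0$. With (5.4), this proves that for the final list of coins

$$T\succeq\varepsilon K,\qquad K:=\sum_{\text{all}}D_{c_i}.\tag{5.5}$$

*Step 4: nearby points.* Let $S$ be the span of $1$, the $\log c_i$ and the $\log(1-c_i)$, as functions on $U$. It contains $g$ and the affine functions of $x$. Let $S_y$ consist of the members of $S$ vanishing with their differential at $y$.

Let $R$ be a polynomial vanishing on $c(W)$, scaled so that $|R|<\frac12$ on the cube. Expand $a=\frac12+R$ as in Step 2. Since $a=\frac12$ on $W$, the terms $2a_\kappa\pi_\kappa$ form an admissible partition, and no new coin is needed. The relation $c_i(1-c_i)\partial_i\pi_\kappa=(\kappa_i-dc_i)\pi_\kappa$ shows that this partition has

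$$D=dK-2\Lambda_R,\qquad\Lambda_R:=\sum_i\big[c_i(1-c_i)\partial_iR\big](y_0)\ \Delta\log\frac{c_i}{1-c_i}.$$

Replacing $R$ by $-R$ gives $dK+2\Lambda_R$.

Every member of $S$ vanishing at $y_0$ has the form

$$\sum_is_iD_{c_i}+\sum_i\tau_i\,[c_i(1-c_i)](y_0)\ \Delta\log\frac{c_i}{1-c_i}.$$

It lies in $S_{y_0}$ exactly when $(\tau_i)$ is normal to $c(W)$ at $c(y_0)$. As this point is simple, such vectors are spanned by the gradients of finitely many $R$. The $D_{c_i}$ and the corresponding $dK\pm2\Lambda_R$ therefore span $S_{y_0}$, and $K$ is a combination of all of them with positive coefficients.

By (5.5), $T$ is interior, in $S_{y_0}$, to a cone generated by finitely many admissible $D_m$. Each $S_y$ maps isomorphically onto $S$ modulo affine functions. In that quotient the classes of $B_g(\cdot,y)$ and $D_m(\cdot,y)$ are continuous in $y$. Being interior to a finitely generated cone is an open condition, so (5.1) holds near $y_0$. ∎

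COROLLARY 2A. *Let $F$ be a quotient of polynomials positive on the open orthant, and put $g(x)=\log F(e^x)$ on $R^n$. Assume $\nabla^2g$ is positive definite on $U$. Then $g$ is represented by a geometric program on each compact subset of $U$ if and only if it agrees on $U$ with its convex envelope over $R^n$.*

PROOF. The graph of $F$ is a nonsingular piece of an irreducible hypersurface. An analytic arc starting along the graph of $g$ stays on it and can reach any of its points. So the continuation condition says that the tangents at points of $U$ minorize $g$ everywhere. ∎

EXAMPLE 1. Let $F(X)=X^2-X+1$. With $X=e^x$,

$$g'=\frac{2X^2-X}{X^2-X+1},$$

and $g''>0$ exactly when $2-\sqrt3<X<2+\sqrt3$. The derivative increases from 0 to 2 on $\frac12\le X\le2$. It is negative to the left of this interval, exceeds 2 to the right, and has limits 0 and 2 as $x\to-\infty$ and $x\to+\infty$. So a tangent minorizes $g$ exactly when $\frac12\le X\le2$. Propositions 1 and 2 give the assertions made in §1.

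**6. Specialization to quadratic constraints.** For polynomial data, Proposition 1(b) involves every nonsingular real point of the hypersurface, including those on other components. This stronger condition is again sufficient.

PROPOSITION 3. *Let $g$ be analytic on $U$ with positive definite Hessian. Assume its graph lies in $V^\circ=\{P=0,\ \nabla P\ne0\}$ for an irreducible real polynomial $P$. The following are equivalent.*

(a) *On each compact subset of $U$, $g$ is represented by an ordinary quadratic program.*

(b) *On each compact subset of $U$, $g$ is represented by an ordinary polynomial program.*

(c) *$T_y\ge0$ on $V^\circ$ for every $y\in U$.*

PROOF. By Proposition 1, only (c) $\Rightarrow$ (a) remains. Fix $y_0$, and normalize so that $y_0=0$, $g(0)=0$ and $\nabla g(0)=0$. By (2.2), $t\ge\varepsilon\min\{|x|^2,|x|\}$ on $V^\circ$.

The set $V^\circ$ is algebraic once $1/|\nabla P|^2$ is adjoined. By (S1), $1+t=|q|^2$ for a vector $q$ of regular functions on it. We have $|q-q(0)|^2\le Ct$ on $V^\circ$. Near the origin this holds by smoothness, and elsewhere because $t$ is bounded away from zero. Fix $\delta=1/(2C)$ and put

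$$h=(h_0,h',h'')=\frac{(1,x,q)}{1+t},\qquad k_y=\frac{T_y-\delta|q-q(y)|^2}{1+t}.$$

The map $h$ is bounded, and $k_y$ is an affine function of $h$, continuous in $y$.

On the closure $\Gamma$ of $h(V^\circ)$ we have $k_0\ge\frac12(1-h_0)$, which is positive except at $h(0)$. That point is a simple point of the Zariski closure $Z_0$ of $h(V^\circ)$, and near it $Z_0$ is the image of the graph. So $\Gamma$ has an open neighborhood $O$ such that $k_0>0$ on $Z_0\cap O$ except at $h(0)$.

Take a ball $|h|\le R$ containing $\Gamma$ in its interior. By the Weierstrass theorem, some polynomial $\chi$ is positive on $\Gamma$ and negative on the part of the ball outside $O$. For large $R_1$, (S1) gives regular maps $p',p'',p'''$ on $V^\circ$ with

$$R^2-|h|^2=|p'|^2,\qquad\chi(h)=|p''|^2,\qquad R_1^2-|p''|^2=|p'''|^2.$$

Let $Z$ be the Zariski closure of the image of $v=(h,p',p'',p''')$. It lies on a sphere and projects into $Z_0\cap O$. The added coordinates are rational functions of $h$ defined at $h(0)$. Hence $v(0)$ is the only point of $Z$ above $h(0)$, and it is simple.

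The minimum of $k_0$ at $v(0)$ is nondegenerate, so Lemma 3 applies. It gives $k_y=\sum\beta_j(y)(\Delta r_j)^2$ for all $x\in U$ and small $y$, with regular functions $r_j$ and continuous $\beta_j>0$. Multiplying by $1+t=\sum q_l^2$, we get

$$B_g(x,y)=\delta\sum_l(\Delta q_l)^2+\sum_{j,l}\beta_j(y)\big(\Delta(q_lr_j)-r_j(y)\Delta q_l\big)^2.$$

The right side is a positive definite form in the quantities $\Delta q_l$ and $\Delta(q_lr_j)$, continuous in $y$. By (F) it is locally a positive combination of squares $(\Delta u)^2$ with fixed functions $u$. Lemma 1 completes the proof. ∎

In particular, suppose a polynomial $g$ has positive definite Hessian on $U$. Then (a) holds exactly when $g$ agrees on $U$ with its convex envelope over $R^n$.

EXAMPLE 2. No ordinary polynomial program represents $1/x$ or $\sqrt{1+x^2}$ on an interval of positive numbers, because the other branch of the hyperbola lies below the tangents. The analytic constraints $e^u\le x$, $e^{-u}\le t$ do represent $1/x$. No ordinary analytic program represents $x^3$ on such an interval, since the arc $(s,s^3)$ falls below every tangent as $s\to-\infty$.

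**7. The symmetrized model.** Call $g$ *elementary* on $U$ if there are analytic functions $w_1,\dots,w_m$ on $U$, with $w_i=x_i$ for $i\le n$ and $w_m=g$, and finitely many polynomials $P_k$, such that

$$P_k(w,e^w)=0\ \text{ on }U,$$

and the Jacobian of $w\mapsto(P_k(w,e^w))_k$ has rank $m-n$ along $w(U)$.

This covers all formulas built from arithmetic operations, exponentials and logarithms, provided denominators are nonzero and arguments of logarithms are positive. It also covers the functions in Proposition 2. By the Artin–Mazur theorem [3, §8.4], an analytic algebraic function has such a description without exponentials on a neighborhood of any compact subset of $U$.

PROPOSITION 4. *Let $g$ be analytic on $U$ with positive definite Hessian, and let $Q\subset U$ be compact.*

(a) *If $g$ is algebraic, it is represented on $Q$ by a program* (2.1) *with convex quadratic constraints and the single objective term $\sigma(p,\xi)=|p|^2/\xi$.*

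(b) *If $g$ is elementary, it is represented on $Q$ by a program* (2.1) *whose inequalities have the form $e^r\le s$ and whose terms $\sigma_j$ have the form $p\log(p/\xi)-p$.*

PROOF. We treat both cases together. In case (a), all variables and terms arising from exponentials are omitted.

In the space of variables $(w,A)$, the forms $dP_k$ and $dA_j/A_j-dw_j$ span the conormal space of the image of $x\mapsto(w,e^w)$. On this image $T_y$ is critical at $y$. So $dT_y$ is a combination of these forms, and since they have constant rank the coefficients can be chosen continuous in $y$. Let $\eta_j(y)$ be the coefficient of $dA_j/A_j-dw_j$.

For a positive integer $\nu$ put

$$u_j=w_j/\nu,\qquad a_j=e^{u_j},\qquad b_j=e^{-u_j},\qquad v=(w,a,b).$$

Let $R_i$ run through the polynomials $P_k(w,a^\nu)$ and $a_jb_j-1$. For fixed $y$, the functions $E_{u_j}$ and $E_{-u_j}$ of (3.2) are restrictions of the affine functions

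$$e_j^+=a_jb_j(y)-1-u_j+u_j(y),\qquad e_j^-=b_ja_j(y)-1+u_j-u_j(y)$$

of $v$. At $v(y)$ we have $de_j^++de_j^-=d(a_jb_j)$, and $\nu\,de_j^+$ corresponds to $dA_j/A_j-dw_j$ under $A_j=a_j^\nu$.

Put $\eta_j^\pm=\nu\max\{\pm\eta_j,0\}+2$. For suitable continuous $\lambda_i$, the polynomial

$$k'_y(v)=T_y-\sum_j\big(\eta_j^+(y)e_j^++\eta_j^-(y)e_j^-\big)-\sum_i\lambda_i(y)R_i$$

then vanishes with its full gradient at $v(y)$. On $Q\times Q$ the subtracted terms are $O(|x-y|^2/\nu)$. Fix $\nu$ so large that $k'_y(v(x))\ge\varepsilon|x-y|^2$ for $y\in Q$ and $x$ in a neighborhood of $Q$.

The common kernel of the $dR_i$ and $de_j^+$ at $v(y)$ is the tangent space of $v(U)$. So for a large constant $C_0$, the form

$$\nabla^2k'_y+2C_0\sum_i(dR_i)^2+2C_0\sum_j(de_j^+)^2\tag{7.1}$$

is positive definite at $v(y)$ for every $y\in Q$. Let $\ell$ be a polynomial approximating $\log$ in $C^1$ on the range of the $a_j$ over $Q$, and put

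$$\alpha_j=1-C_0(\ell(a_j)-u_j),\qquad k''_y=k'_y+C_0\sum_iR_i^2-\sum_j\big(\alpha_j(v)-\alpha_j(v(y))\big)e_j^+.$$

The gradient of $k''_y$ vanishes at $v(y)$. As $\ell\to\log$, its Hessian there tends to (7.1), while $\alpha_j\to1$ uniformly on $v(Q)$. Fix $\ell$ so that this Hessian is positive definite, $0<\alpha_j<2$ on $v(Q)$, and $k''_y(v(x))\ge\varepsilon|x-y|^2$ on $Q\times Q$. There we have

$$B_g=k''_y+\sum_j\big[(\eta_j^+(y)-\alpha_j(y))E_{u_j}+\eta_j^-(y)E_{-u_j}\big]+\sum_j\alpha_j(x)E_{u_j},\tag{7.2}$$

and all the displayed weights are positive.

Now lift to a large sphere $\Sigma$ by $\hat v(x)=(v(x),\sqrt{R^2-|v(x)|^2})$. Regard $k''_y$ as a polynomial on $\Sigma$ not involving the last coordinate. The ratio

$$k''_y(\hat v)/|\hat v-\hat v(y)|^2$$

is bounded for $y\in Q$ and $\hat v\in\Sigma\setminus\{\hat v(y)\}$. It is at least some $2\varepsilon>0$ for $\hat v$ in a neighborhood $O$ of $\hat v(Q)$. This follows from the Hessian when $\hat v$ is close to $\hat v(y)$, and from compactness otherwise.

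By the Weierstrass theorem there is a polynomial $\alpha$ which is positive on $\hat v(Q)$, less than $\varepsilon$ on $\Sigma$, and as negative as we please on $\Sigma\setminus O$. We can thus arrange that

$$k''_y(\hat v)-\alpha(\hat v)|\hat v-\hat v(y)|^2\ge\varepsilon|\hat v-\hat v(y)|^2\quad\text{on all of }\Sigma.$$

Lemma 3 with $Z=\Sigma$, and compactness of $Q$, give

$$k''_y=\sum_i\beta_i(y)(\Delta h_i)^2+\alpha(x)|\Delta\hat v|^2,\qquad\beta_i\ge0,\tag{7.3}$$

on $Q\times Q$. In case (a) we have $B_g=k''_y$, and Lemma 1 proves the assertion after a rescaling of $p$.

For (b) it remains to remove the squares, and for this we use Proposition 2. Put $X_\pm(s)=s^2\pm2s+3$ and $\omega_\pm(s')=\frac12(1\mp s')X_\pm(s')$. Direct calculation gives

$$(s-s')^2=\sum_\pm\omega_\pm(s')E_{\log X_\pm}(s,s')+H(s,s'),\qquad H(s,s')=\sum_\pm\omega_\pm(s')\log\frac{X_\pm(s)}{X_\pm(s')}.$$

For small $s'$, $H(\cdot,s')$ is a positive multiple of the tangent function, in logarithmic coordinates, of the nonsingular parabola $(X_+,X_-)$. Now

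$$H(s,0)=\tfrac32\log\big(1+(2s^2+s^4)/9\big),\qquad|H(s,s')-H(s,0)|\le C|s'|\log(2+|s|).$$

Together with $C^2$ convergence near $s=0$, these show that for small $s'$ the function $H(\cdot,s')$ is nonnegative on $R$, with a nondegenerate zero at $s'$. So Proposition 2 applies. By (5.1) and (3.3), for small $s$ and $s'$ the square $(s-s')^2$ is a finite combination of fixed functions $E_u$ with nonnegative weights depending on $s'$.

After scaling, every bounded function $h$ on $Q$ therefore satisfies

$$(\Delta h)^2=\sum_l\beta_l(y)E_{u_l}=\sum_l\beta_l(x)E_{-u_l}$$

for suitable functions $u_l$ and $\beta_l\ge0$. The second equality comes from exchanging $x$ and $y$. Use the first expression for the $h_i$ in (7.3), and the second for the components of $\hat v$. By (3.2), identity (7.2) then takes the form (3.1) with every $\varphi$ equal to $\exp$. Since $\exp^*(p)=p\log p-p$, Lemma 1 gives (b). ∎

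COROLLARY 4A. *Let $g$ be as in Proposition 3. The least number of terms $|p|^2/\xi$ which, with convex quadratic constraints, suffices to represent $g$ on every compact subset of $U$ is zero if condition* (c) *of that proposition holds, and one otherwise.*

In particular, $x^3$ and $1/x$ are represented with one such term on every compact interval of positive numbers. The function in Example 1 is represented as in Proposition 4(b) on every compact part of the interval where $g''>0$.
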